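\documentclass[11pt]{article}
\usepackage[a4paper,margin=24mm]{geometry}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm,enumerate}
\usepackage[hidelinks]{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{assumption}[theorem]{Assumption}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}
\numberwithin{equation}{section}

\newcommand{\E}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\cH}{\mathcal{H}}
\newcommand{\cN}{\mathcal{N}}
\newcommand{\ff}{\mathfrak{f}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\ML}{\mathrm{ML}}
\newcommand{\law}{\stackrel{\mathcal{L}}{\longrightarrow}}
\newcommand{\step}[1]{\par\medskip\noindent\emph{\textbf{#1}}\ }
\DeclareMathOperator{\Var}{\mathbb{V}ar}
\DeclareMathOperator{\diag}{diag}

\title{A Short Proof of the Central Limit Theorem for Multilevel Stochastic Approximations of the Value-at-Risk and Expected Shortfall}
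\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{center}
\begin{minipage}{.85\linewidth}
\small
{\bf Abstract.}
Cr\'epey, Frikha, Louzi and Pag\`es (2024) stated a joint central limit theorem for multilevel stochastic approximations of the value-at-risk and expected shortfall. We give a short proof from first principles, with the same rates, over the whole range of learning rates and under weaker assumptions. The finest levels carry the value-at-risk error and the coarsest levels carry the expected shortfall error, so the joint limit reduces to two independent scalar ones. The expected shortfall variance printed in their theorem is incorrect, as a Gaussian example shows, and we prove the theorem with the correct value. Their three other central limit theorems follow from the same estimates, the averaged multilevel one again with corrected variances.
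\end{minipage}
\end{center}

\section*{Introduction}

Multilevel stochastic approximation (MLSA), due to Frikha~\cite{F16}, runs pairs of coupled Robbins--Monro recursions at decreasing bias and adds up their differences. In~\cite{CFL} it was applied to the value-at-risk (VaR) and expected shortfall (ES) of a loss that requires nested simulation. The general theory of~\cite{F16} does not cover this case, because the objective is not strongly convex. The corresponding central limit theorem (CLT) is the main result of Cr\'epey, Frikha, Louzi and Pag\`es~\cite[Theorem~3.5]{CFLP}.

Their proof, the only one we know, splits the two errors into ten terms and applies a bivariate martingale CLT to an array obtained by exchanging the sums over levels and iterations. It imports its moment and bias bounds from~\cite{CFL}. The proof below rests on three observations.
\begin{enumerate}[(a)]
\item \emph{The two errors come from different levels.} The first $m$ levels carry asymptotically none of the VaR error and, for large $m$, nearly all of the ES error. Levels are independent, so the joint limit is a product. The VaR needs only the CLT for small bounded summands, and the ES only the i.i.d.\ CLT.
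\item \emph{The bias of the ES recursion does not depend on the loss.} The stochastic gradient takes two values, so its square is an affine function of it. The bias then telescopes to an explicit constant, which cancels between the two recursions of a level.
\item \emph{One explicit Lyapunov function suffices.} A drift inequality for $\sinh^4$ gives every moment bound we need.
\end{enumerate}
No result of~\cite{CFLP} or~\cite{CFL} is used. The only outside inputs are the classical CLTs and a standard approximation theorem for weak convergence.

One caveat is essential. \emph{As printed, \cite[Theorem~3.5]{CFLP} is false: the ES entry of its covariance matrix is wrong} (Section~\ref{sec:example}). We prove everything else in that statement as it stands, namely the rates, the joint normality, the VaR variance and the asymptotic independence, and we identify the true ES variance. Our references follow the arXiv version of~\cite{CFLP} dated December 23, 2024.

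Several ingredients have precedents. The approximation of a Robbins--Monro process by a weighted i.i.d.\ sum goes back at least to Kersting~\cite{K77}, and our linearization is that of~\cite{F16,CFLP}. Exponential Lyapunov functions are used for this recursion in~\cite{GP23,CG21,CFL}; ours is a simpler variant. The summation by parts is that of Polyak and Juditsky~\cite{PJ92}. Observation~(b) starts from the expansion of the squared error familiar from online gradient descent~\cite{Z03}, whose stationary form is a fluctuation--dissipation relation~\cite{Y19}. For multilevel Monte Carlo, Giorgi, Lemaire and Pag\`es~\cite[Theorems~3.2 \&~3.3]{GLP} distinguish a regime in which the variance is a series over levels from one in which only fine levels matter. Observation~(a) says that the ES is in the first regime and the VaR in the second.

\medskip
Let $Y$ and $Z$ be independent random vectors and suppose that $\varphi(Y,Z)\in L^2(\PP)$. The loss and its nested approximations are
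\[
X_0=\E[\varphi(Y,Z)\,|\,Y],\qquad
X_h=h\sum_{k=1}^{1/h}\varphi(Y,Z^{(k)}),\quad h\in\cH=\{1,\tfrac12,\tfrac13,\dots\},
\]
where the $Z^{(k)}$ are i.i.d.\ copies of $Z$, independent of $Y$. Fix $\alpha\in(0,1)$ and put
\[
\psi(\xi,x)=\xi+\frac{(x-\xi)^+}{1-\alpha},\qquad
H(\xi,x)=1-\frac{\one_{x\ge\xi}}{1-\alpha},\qquad
\sigma^2=\frac\alpha{1-\alpha},\qquad c_\alpha=1\vee\sigma^2.
\]
Thus $H$ takes the values $1$ and $-\sigma^2$, and $\psi(\cdot,x)$ is $c_\alpha$-Lipschitz. For $h\in\overline\cH=\cH\cup\{0\}$, the variable $X_h$ will have a cdf $F_h$ and a positive continuous density $f_h$. The function $V_h=\E[\psi(\cdot,X_h)]$ then satisfies
\[
V_h'=\E[H(\cdot,X_h)]=\frac{F_h-\alpha}{1-\alpha},\qquad V_h''=\frac{f_h}{1-\alpha}.
\]
Its minimizer $\xi^h_\star$ is the VaR of $X_h$, and its minimum $\chi^h_\star$ is the ES. We write $\|\cdot\|_p$ for the $L^p(\PP)$ norm. Constants $C$, and those implicit in $O(\cdot)$ and $\asymp$, do not depend on $h$, $n$, $\ell$ or $L$.

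Section~\ref{sec:nsa} expands the errors of a single recursion. Section~\ref{sec:mlsa} states the main theorem, Section~\ref{sec:amlsa} its averaged version, and Section~\ref{sec:example} the counterexample. Appendices~\ref{app:aux}--\ref{app:main} contain the entire proof of the main theorem. Appendices~\ref{app:amlsa} and~\ref{app:nsa} derive the other CLTs.

\section{Nested Stochastic Approximation Algorithm}\label{sec:nsa}

Let $\gamma_n=\gamma_1n^{-\beta}$, with $\gamma_1>0$ and $\beta\in(\frac12,1]$. Given i.i.d.\ copies $X_h^{(n)}$ of $X_h$ and an independent initial value $\xi^h_0$, the nested scheme and its average are
\begin{equation}\label{eq:nsa}
\xi^h_n=\xi^h_{n-1}-\gamma_nH(\xi^h_{n-1},X_h^{(n)}),\qquad
\chi^h_n=\frac1n\sum_{k=1}^n\psi(\xi^h_{k-1},X_h^{(k)}),\qquad
\overline\xi^h_n=\frac1n\sum_{k=1}^n\xi^h_k.
\end{equation}

\subsection{Error Expansions}

The following conditions are implied by those of~\cite[Theorem~1.4]{CFLP}. The moment of order $2+\delta$ required there is not needed.

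\begin{assumption}\label{asp:nsa}\
\begin{enumerate}[(i)]
\item The densities $f_h$, $h\in\overline\cH$, are uniformly bounded, uniformly Lipschitz, and uniformly bounded away from $0$ on each compact set. As $h\downarrow0$, $f_h\to f_0$ locally uniformly and $F_h(\xi^0_\star)-F_0(\xi^0_\star)=O(h)$.
\item With $\theta=c_\alpha\sup_{h\in\cH}\|V_h''\|_\infty$, the expectations $\E[\exp(4\theta|\xi^h_0|)]$ are bounded uniformly over all initial values in use.
\item If $\beta=1$, then $\lambda\gamma_1>1$, where
\[
\lambda=\inf_{h\in\overline\cH}\min\Big(\frac38a_h,\ \|V_h''\|_\infty\frac{a_h^4}{4\Lambda_h^2}\Big),\qquad
a_h=V_h''(\xi^h_\star),\qquad \Lambda_h=[V_h'']_{\mathrm{Lip}}.
\]
\end{enumerate}
\end{assumption}

Since $F_h(\xi^0_\star)=\alpha+O(h)$ and $f_h$ is bounded below near $\xi^0_\star$, we have
\begin{equation}\label{eq:bias}
|\xi^h_\star-\xi^0_\star|\le Ch.
\end{equation}
Consequently $a_h\to a:=a_0$ as $h\downarrow0$, and $0<\lambda<a$. Put $\mu=2a-\gamma_1^{-1}\one_{\beta=1}>0$ and
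\[
w_{k,n}=\gamma_k\prod_{j=k+1}^n(1-a\gamma_j),\qquad
e^h_k=-H(\xi^h_\star,X_h^{(k)}),\qquad
\eta^h_k=\psi(\xi^h_\star,X_h^{(k)})-\chi^h_\star.
\]
The pairs $(e^h_k,\eta^h_k)$, $k\ge1$, are i.i.d.\ and centered, and $|e^h_k|\le c_\alpha$.

\begin{proposition}\label{prop}
Under Assumption~\ref{asp:nsa}, uniformly in $h\in\cH$ and in the initial value,
\begin{align}
\|\xi^h_{n-1}-\xi^h_\star\|_4&\le C\gamma_n^{1/2},\label{eq:moment}\\
\Big\|\xi^h_n-\xi^h_\star-\sum_{k=1}^nw_{k,n}e^h_k\Big\|_1&\le C\big(\gamma_n^{3/4}+|a_h-a|\gamma_n^{1/2}\big),\label{eq:var}\\
\Big\|\chi^h_n-\chi^h_\star-\frac1n\sum_{k=1}^n\eta^h_k-\frac{\sigma^2}{4n}\sum_{k=1}^n\gamma_k\Big\|_1&=o(n^{-3/4}).\label{eq:es}
\end{align}
\end{proposition}

\begin{proof}
See Appendix~\ref{app:prop}.
\end{proof}

\subsection{Convergence Rate Analysis}

Proposition~\ref{prop} already yields the two nested CLTs~\cite[Theorems~1.4 \&~2.2]{CFLP}. They play no role in the multilevel analysis.

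\begin{theorem}\label{thm:nsa}
Let Assumption~\ref{asp:nsa} hold and let $n=\lceil h^{-2}\rceil$. Put $\varrho=\alpha(\chi^0_\star-\xi^0_\star)/f_0(\xi^0_\star)$ and $\varsigma^2=\Var((X_0-\xi^0_\star)^+)/(1-\alpha)^2$. As $h\downarrow0$,
\[
\begin{pmatrix}h^{-\beta}(\xi^h_n-\xi^h_\star)\\h^{-1}(\chi^h_n-\chi^h_\star)\end{pmatrix}
\law\cN\left(0,\begin{pmatrix}\sigma^2\gamma_1/\mu&\varrho\one_{\beta=1}\\\varrho\one_{\beta=1}&\varsigma^2\end{pmatrix}\right),
\]
and, if $\beta<1$,
\[
h^{-1}\begin{pmatrix}\overline\xi^h_n-\xi^h_\star\\\chi^h_n-\chi^h_\star\end{pmatrix}
\law\cN\left(0,\begin{pmatrix}\sigma^2/a^2&\varrho\\\varrho&\varsigma^2\end{pmatrix}\right).
\]
\end{theorem}

\begin{proof}
See Appendix~\ref{app:nsa}.
\end{proof}

\section{Multilevel Stochastic Approximation Algorithm}\label{sec:mlsa}

Fix $h_0\in\cH$ and an integer $M\ge2$, and let $h_\ell=h_0M^{-\ell}$. The levels $\ell=0,\dots,L$ are simulated independently. Level $0$ runs \eqref{eq:nsa} with $h=h_0$. Level $\ell\ge1$ runs it with $h=h_\ell$ and with $h=h_{\ell-1}$, driven by i.i.d.\ copies of the pair $(X_{h_\ell},X_{h_{\ell-1}})$. The two members of this pair share $Y$ and their first $1/h_{\ell-1}$ inner samples.

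For any quantity $Q^h$, write $\Delta_0Q=Q^{h_0}$ and $\Delta_\ell Q=Q^{h_\ell}-Q^{h_{\ell-1}}$ for $\ell\ge1$, computed from the samples of level $\ell$. The MLSA estimators are
\[
\xi^\ML=\sum_{\ell=0}^L\Delta_\ell\xi_{N_\ell},\qquad
\chi^\ML=\sum_{\ell=0}^L\Delta_\ell\chi_{N_\ell}.
\]
For a parameter $b\in(\frac12,1]$, we take
\begin{equation}\label{eq:N}
N_\ell=\bigg\lceil\Big(h_L^{-2}\sum_{j=0}^Lh_j^{-q}\Big)^{1/b}h_\ell^{1-q}\bigg\rceil,\qquad
q=\frac{2b-1}{2(1+b)}\in\Big(0,\frac14\Big],\qquad r=\frac{2+q}{2b}.
\end{equation}
The choice $b=\beta$ gives the iteration numbers of~\cite[Theorem~3.5]{CFLP} and its ES exponent $r=\frac1\beta+\frac{2\beta-1}{4\beta(1+\beta)}$. The choice $b=1$ gives those of~\cite[Theorem~4.1]{CFLP}, with $r=\frac98$.

\subsection{Convergence Rate Analysis}

Let $G_\ell=h_\ell^{-1/2}(X_{h_\ell}-X_{h_{\ell-1}})$. Let $G$ be, given $Y$, centered Gaussian with variance $(M-1)\Var(\varphi(Y,Z)\,|\,Y)$. The next conditions are also among the hypotheses of~\cite[Theorem~3.5]{CFLP}.

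\begin{assumption}\label{asp:ml}\
\begin{enumerate}[(i)]
\item For some $\delta_0>0$, $|f_h(\xi^0_\star)-f_0(\xi^0_\star)|\le Ch^{1/4+\delta_0}$.
\item Given $G_\ell=g$, the variable $X_{h_{\ell-1}}$ has a density $\ff_\ell(\,\cdot\,|\,g)$. The functions $\ff_\ell$ are uniformly bounded and converge, locally uniformly in both arguments, to a continuous function $\ff$.
\end{enumerate}
\end{assumption}

We may assume $\delta_0\le\frac34$. By \eqref{eq:bias} and the Lipschitz bound on $f_h$,
\begin{equation}\label{eq:slope}
|a_h-a|\le Ch^{1/4+\delta_0}.
\end{equation}
Define
\[
\nu=\E\big[|G|\,\ff(\xi^0_\star\,|\,G)\big],\qquad
\nu_\ell=h_\ell^{-1/2}\Var(\Delta_\ell e_1),\qquad
v_\ell=h_\ell^{-1}\Var\big(\Delta_\ell(X-\xi_\star)^+\big).
\]
In particular, $v_0=h_0^{-1}\Var((X_{h_0}-\xi^{h_0}_\star)^+)$.

\begin{lemma}\label{lem:level}
Under Assumptions~\ref{asp:nsa} and~\ref{asp:ml}, $\sup_\ell v_\ell<\infty$ and $\nu_\ell\to\nu/(1-\alpha)^2$.
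\end{lemma}

\begin{proof}
See Appendix~\ref{app:level}.
\end{proof}

\begin{theorem}[Main theorem]\label{thm:main}
Let Assumptions~\ref{asp:nsa} and~\ref{asp:ml} hold, and take $b=\beta\in(\frac12,1]$ in \eqref{eq:N}. As $L\uparrow\infty$,
\[
\begin{pmatrix}h_L^{-1}(\xi^\ML-\xi^{h_L}_\star)\\h_L^{-r}(\chi^\ML-\chi^{h_L}_\star)\end{pmatrix}
\law\cN\left(0,\begin{pmatrix}\Sigma^{\mathrm{VaR}}&0\\0&\Sigma^{\mathrm{ES}}_b\end{pmatrix}\right),
\]
where
\begin{equation}\label{eq:Sigma}
\Sigma^{\mathrm{VaR}}=\frac{\gamma_1\nu}{(1-\alpha)\big(2f_0(\xi^0_\star)-(1-\alpha)\gamma_1^{-1}\one_{\beta=1}\big)},\qquad
\Sigma^{\mathrm{ES}}_b=\frac{(1-M^{-q})^{1/b}}{(1-\alpha)^2}\sum_{\ell=0}^\infty h_\ell^qv_\ell.
\end{equation}
\end{theorem}

\begin{proof}
See Appendix~\ref{app:main}.
\end{proof}

\begin{remark}\label{rmk:main}
\begin{enumerate}[(i)]
\item In our notation, with $v_\infty=\Var(\one_{X_0>\xi^0_\star}G)$, the ES variance printed in~\cite[Theorem~3.5]{CFLP} is
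\begin{equation}\label{eq:printed}
\frac{(1-M^{-q})^{1/\beta}}{(1-\alpha)^2}\Big(h_0^qv_0+M^{q/\beta}\,v_\infty\sum_{\ell=1}^\infty h_\ell^q\Big).
\end{equation}
It differs from \eqref{eq:Sigma} in two ways. There is an extra factor $M^{q/\beta}$. Moreover, each $v_\ell$, $\ell\ge1$, is replaced by its limit $v_\infty$. This replacement is made in~\cite[Appendix~E, Step~9.2.2]{CFLP} through Ces\`aro's lemma, which does not apply because the weights $h_\ell^q$ are summable.
\item The explicit bias in \eqref{eq:es} is what lets us reach every $\beta>\frac12$. In~\cite[Appendix~E, Step~7]{CFLP}, the two recursions of a level are bounded separately. For $\beta<1$ the resulting bound has order $h_L^{3/2-r}$, and $\frac32-r=\frac{3(2\beta^2-1)}{4\beta(1+\beta)}$ is positive only if $\beta>1/\sqrt2$. Below this threshold the cancellation is needed.
\end{enumerate}
\end{remark}

\subsection{Complexity Analysis}

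The cost of the scheme is of order $\sum_\ell N_\ell/h_\ell\asymp h_L^{-1-3/(2b)}$. Since the rates are unchanged, so are the complexities found in~\cite{CFLP}. In particular, an accuracy $\varepsilon\asymp h_L$ costs $O(\varepsilon^{-5/2})$ when $b=1$.

\section{Averaged Multilevel Stochastic Approximation Algorithm}\label{sec:amlsa}

Averaging each VaR recursion gives the estimator $\overline\xi^\ML=\sum_{\ell=0}^L\Delta_\ell\overline\xi_{N_\ell}$.

\begin{theorem}\label{thm:amlsa}
Let Assumptions~\ref{asp:nsa} and~\ref{asp:ml} hold with $\beta\in(\frac89,1)$ and $\delta_0\ge\frac18$, and take $b=1$ in \eqref{eq:N}. As $L\uparrow\infty$,
\[
\begin{pmatrix}h_L^{-1}(\overline\xi^\ML-\xi^{h_L}_\star)\\h_L^{-9/8}(\chi^\ML-\chi^{h_L}_\star)\end{pmatrix}
\law\cN\left(0,\begin{pmatrix}\nu/f_0(\xi^0_\star)^2&0\\0&\Sigma^{\mathrm{ES}}_1\end{pmatrix}\right).
\]
\end{theorem}

\begin{proof}
See Appendix~\ref{app:amlsa}.
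\end{proof}

\begin{remark}
This is~\cite[Theorem~4.1]{CFLP}, with both diagonal entries corrected. Our proof sums by parts after taking the difference of the two recursions. Doing so for each recursion separately, as in~\cite[Appendix~F, Step~2]{CFLP}, gives a bound of order $h_L^{(2-3\beta)/4}$, which diverges.
\end{remark}

\section{Gaussian Case Study}\label{sec:example}

Let $Y$ and $Z$ be standard Gaussian and let $\varphi(y,z)=y+z$. Take $\alpha=\frac12$ and zero initial values, with $\gamma_1>1/\lambda$ if $\beta=1$. Then $X_h\sim\cN(0,1+h)$ and $\xi^h_\star=0$.

The hypotheses of~\cite{CFLP} on $F_h$ and $f_h$ hold, with $\delta_0=\frac34$ and first order term $-h\xi f_0(\xi)/2$ in the expansion of $F_h(\xi)$. The variables $X_{h_\ell}$ and $G_\ell\sim\cN(0,M-1)$ are jointly Gaussian and uncorrelated, hence independent. Therefore $\ff_\ell(x\,|\,g)=f_{h_\ell}(x+h_\ell^{1/2}g)$, which is bounded and tends locally uniformly to $f_0(x)$. All hypotheses of~\cite[Theorem~3.5]{CFLP} are thus met, with $\nu>0$ and $v_\infty=(M-1)/2$.

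For real numbers, $|x-x'|=|x^+-x'^+|+|x^--x'^-|$, and both terms are nonzero when $xx'<0$. The pair $(X_{h_\ell},X_{h_{\ell-1}})$ has a symmetric law and takes opposite signs with positive probability. Hence, for every $\ell\ge1$,
\[
h_\ell v_\ell\le\E\big[(X_{h_\ell}^+-X_{h_{\ell-1}}^+)^2\big]
<\tfrac12\E\big[(X_{h_\ell}-X_{h_{\ell-1}})^2\big]=h_\ell v_\infty.
\]
So \eqref{eq:printed} strictly exceeds $\Sigma^{\mathrm{ES}}_\beta$ for every $\beta$, and would do so even without the factor $M^{q/\beta}$.

For the averaged scheme, take $h_0=1$ and $M=16$. The variances printed in~\cite[Theorem~4.1]{CFLP} are then $8\nu$ and $2\sqrt2\,v_0+2v_\infty$. The true ones are $2\pi\nu$ and $2\sum_{\ell\ge0}2^{-\ell}v_\ell<2v_0+2v_\infty$.

\section*{Conclusion}

The four CLTs of~\cite{CFLP} follow from one pair of expansions for a single recursion and from limit theorems for independent variables. The multilevel ES variance is a series in which every level keeps its own weight. Confidence intervals for the ES should therefore use the variances of all simulated levels.

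\appendix

\section{Auxiliary Results}\label{app:aux}

We use two classical facts. The first is the Lindeberg--Feller theorem. In particular, sums of independent centered variables converge in law to $\cN(0,s^2)$ if their variances tend to $s^2$ and the summands are bounded by a constant tending to $0$. The second is~\cite[Theorem~3.2]{B99}: if $T_{m,L}\law T^{(m)}$ as $L\uparrow\infty$, if $T^{(m)}\law T$ as $m\uparrow\infty$, and if $\lim_m\limsup_L\|T_L-T_{m,L}\|_2=0$, then $T_L\law T$.

The next lemma is a form of Chung's lemma~\cite{C54}.

\begin{lemma}\label{lem:chung}
Let $p\ge0$ and $c_n\to c$, with $\kappa:=c-p\gamma_1^{-1}\one_{\beta=1}>0$. If $u_n=(1-c_n\gamma_n)u_{n-1}+\gamma_n^{1+p}$ for large $n$, then $u_n\sim\gamma_n^p/\kappa$. If $0\le u_n\le(1-c_n\gamma_n)u_{n-1}+C\gamma_n^{1+p}$ for large $n$, then $u_n=O(\gamma_n^p)$.
\end{lemma}

\begin{proof}
We have $(\gamma_{n-1}/\gamma_n)^p=1+(c-\kappa)\gamma_n+o(\gamma_n)$. In the first case, $y_n=u_n\gamma_n^{-p}-1/\kappa$ therefore satisfies $y_n=(1-\kappa\gamma_n+o(\gamma_n))y_{n-1}+o(\gamma_n)$. For each $\varepsilon>0$, eventually $|y_n|-\varepsilon\le(1-\kappa\gamma_n/2)(|y_{n-1}|-\varepsilon)$. Since $\sum\gamma_n=\infty$, $y_n\to0$. The second case follows by comparison.
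\end{proof}

Recall that $a\gamma_1>1$ if $\beta=1$. The weights satisfy, for $p\in[0,1]$,
\begin{equation}\label{eq:w}
|w_{k,n}|\le C\gamma_n,\qquad
\sum_{k=1}^n|w_{k,n}|\gamma_k^p\le C\gamma_n^p,\qquad
\sum_{k=1}^nw_{k,n}^2\sim\frac{\gamma_n}\mu,\qquad
\sum_{k=1}^nw_{k,n}\to\frac1a.
\end{equation}
Indeed, $|w_{k,n}|/\gamma_n=\prod_{j=k+1}^n|1-a\gamma_j|\gamma_{j-1}/\gamma_j$, and the factors are at most $1$ for large $j$. The three sums obey the recursion of Lemma~\ref{lem:chung}, with $c_n=a$, $c_n=2a-a^2\gamma_n$ and $c_n=a$ respectively.

\begin{lemma}\label{lem:abel}
Suppose that $\|z_k\|_1\le K\gamma_{k+1}^p$ for all $k\ge0$. Then $\|\sum_{k=1}^n(z_{k-1}-z_k)/\gamma_k\|_1$ is at most $CK\ln(2n)$ if $p=1$, and at most $CK\gamma_n^{-1/2}$ if $p=\frac12$.
\end{lemma}

\begin{proof}
The sum equals $z_0/\gamma_1-z_n/\gamma_n+\sum_{k=1}^{n-1}(\gamma_{k+1}^{-1}-\gamma_k^{-1})z_k$, and $0\le\gamma_{k+1}^{-1}-\gamma_k^{-1}\le1/(k\gamma_k)$.
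\end{proof}

\section{Proof of Proposition~\ref{prop}}\label{app:prop}

We drop the superscript $h$ and write $x_n=\xi_n-\xi_\star$ and $H_n=H(\xi_{n-1},X_h^{(n)})$. With $(\mathcal F_n)$ the natural filtration,
\[
x_n=x_{n-1}-\gamma_nH_n,\qquad \E[H_n\,|\,\mathcal F_{n-1}]=V_h'(\xi_{n-1}),\qquad
|V_h'(\xi_\star+x)-a_hx|\le\tfrac12\Lambda_hx^2.
\]

\step{Step 1. Proof of \eqref{eq:moment}.}
Put $m_h=a_h^2/(2\Lambda_h)$. The last inequality gives $|V_h'(\xi_\star+x)|\ge a_h|x|/2$ for $|x|\le a_h/\Lambda_h$. By monotonicity, $|V_h'(\xi_\star+x)|\ge m_h$ for larger $|x|$. In particular $m_h\le c_\alpha$, so $\lambda\le\|V_h''\|_\infty m_h^2\le\theta m_h$. Since also $\lambda\le a_h/2$,
\[
|V_h'(\xi_\star+x)|\ge\lambda\min(|x|,1/\theta)\ge\frac\lambda\theta|\tanh\theta x|.
\]
As $V_h'(\xi_\star+x)$ has the sign of $x$, the function $U(x)=\sinh^4\theta x$ satisfies
\[
U'(x)V_h'(\xi_\star+x)\ge4\lambda U(x).
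\]
Moreover, $U''=\theta^2(16U+12U^{1/2})$, and $|\sinh\theta(x+y)|\le C(|\sinh\theta x|+\gamma_n)$ for $|y|\le c_\alpha\gamma_n$. Taylor's formula and Young's inequality give, with $U=U(x_{n-1})$ on the right,
\[
\E[U(x_n)\,|\,\mathcal F_{n-1}]
\le(1-4\lambda\gamma_n)U+C\gamma_n^2(U+U^{1/2}+\gamma_n^2)
\le(1-3\lambda\gamma_n+C\gamma_n^2)U+C\gamma_n^3.
\]
Let $u_n$ be the supremum of $\E[U(x_n)]$ over $h$ and the initial values. It is finite by Assumption~\ref{asp:nsa}(ii) and \eqref{eq:bias}, because the steps are bounded. Lemma~\ref{lem:chung} with $c=3\lambda$ and $p=2$ gives $u_n=O(\gamma_n^2)$. Since $U(x)\ge\theta^4x^4$, \eqref{eq:moment} follows.

\step{Step 2. Proof of \eqref{eq:var}.}
Write $x_n=(1-a\gamma_n)x_{n-1}+\gamma_n(e_n+\rho_n+\zeta_n)$, where
\[
\rho_n=V_h'(\xi_{n-1})-H_n-e_n,\qquad \zeta_n=ax_{n-1}-V_h'(\xi_{n-1}).
\]
The martingale increment $\rho_n$ is the conditionally centered version of $H(\xi_\star,X_h^{(n)})-H_n$. This difference is bounded, and it vanishes unless $X_h^{(n)}$ lies between $\xi_\star$ and $\xi_{n-1}$. So \eqref{eq:moment} gives
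\begin{equation}\label{eq:rho}
\E[\rho_n^2]\le C\|x_{n-1}\|_1\le C\gamma_n^{1/2},\qquad
\|\zeta_n\|_1\le C\big(|a_h-a|\gamma_n^{1/2}+\gamma_n\big).
\end{equation}
Solving the recursion,
\[
x_n-\sum_{k=1}^nw_{k,n}e_k=(\gamma_1^{-1}-a)w_{1,n}x_0+\sum_{k=1}^nw_{k,n}\rho_k+\sum_{k=1}^nw_{k,n}\zeta_k.
\]
By \eqref{eq:w}, the first term on the right is $O(\gamma_n)$ in $L^1$. The second has variance at most $C\gamma_n\sum_k|w_{k,n}|\gamma_k^{1/2}\le C\gamma_n^{3/2}$. The third is $O(|a_h-a|\gamma_n^{1/2}+\gamma_n)$ in $L^1$.

\step{Step 3. Proof of \eqref{eq:es}.}
Let $\Gamma_n=\sum_{k\le n}\gamma_k$ and $d_k=\psi(\xi_{k-1},X_h^{(k)})-\psi(\xi_\star,X_h^{(k)})-\frac12x_{k-1}H_k$. Then
\[
n(\chi_n-\chi_\star)=\sum_{k=1}^n\eta_k+\sum_{k=1}^nd_k+\frac12\sum_{k=1}^nx_{k-1}H_k.
\]
We have $|d_k|\le C|x_{k-1}|$, and the conditional mean of $d_k$ is the error of a trapezoidal rule:
\[
\E[d_k\,|\,\mathcal F_{k-1}]=\int_0^{x_{k-1}}V_h'(\xi_\star+t)\,dt-\tfrac12x_{k-1}V_h'(\xi_\star+x_{k-1})=O(|x_{k-1}|^3).
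\]
Split $\sum d_k$ into a martingale and its compensator. By \eqref{eq:moment}, the Cauchy--Schwarz inequality and $\sum\gamma_k^2<\infty$,
\[
\Big\|\sum_{k=1}^nd_k\Big\|_1\le C\Gamma_n^{1/2}+C\sum_{k=1}^n\gamma_k^{3/2}\le C\Gamma_n^{1/2}.
\]
Since $H_k\in\{1,-\sigma^2\}$, we have $H_k^2=\sigma^2+(1-\sigma^2)H_k$. Squaring $x_k=x_{k-1}-\gamma_kH_k$ thus yields the identity
\[
2x_{k-1}H_k=\sigma^2\gamma_k+(1-\sigma^2)(x_{k-1}-x_k)+\frac{x_{k-1}^2-x_k^2}{\gamma_k}.
\]
Sum over $k\le n$. The middle term telescopes, and Lemma~\ref{lem:abel} bounds the last. Hence $\|2\sum_kx_{k-1}H_k-\sigma^2\Gamma_n\|_1\le C\ln(2n)$. The left side of \eqref{eq:es} is therefore at most $C(\Gamma_n^{1/2}+\ln(2n))/n$, which is $o(n^{-3/4})$ because $\beta>\frac12$.\qed

\section{Proof of Lemma~\ref{lem:level}}\label{app:level}

We shorten the conditioning argument of~\cite[Lemma~3.1]{CFLP}. With $K=1/h_{\ell-1}$,
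\[
G_\ell=\frac1{\sqrt{MK}}\sum_{i=1}^K\sum_{j=1}^{M-1}\big(\varphi(Y,Z^{(i+jK)})-\varphi(Y,Z^{(i)})\big).
\]
Given $Y$, the $K$ inner sums are i.i.d.\ and centered. Their law does not depend on $K$ and has variance $M(M-1)\Var(\varphi(Y,Z)\,|\,Y)$. Hence $\E[G_\ell^2]=\E[G^2]<\infty$, and $G_\ell\law G$ by the i.i.d.\ CLT. By \eqref{eq:bias}, $\|\Delta_\ell(X-\xi_\star)^+\|_2\le h_\ell^{1/2}\|G_\ell\|_2+Ch_\ell$ for $\ell\ge1$, so $(v_\ell)$ is bounded.

Next, $(1-\alpha)^2\Var(\Delta_\ell e_1)$ is the probability that exactly one of the events $\{X_{h_\ell}\ge\xi^{h_\ell}_\star\}$ and $\{X_{h_{\ell-1}}\ge\xi^{h_{\ell-1}}_\star\}$ occurs. Moving both thresholds to $\xi^0_\star$ changes this probability by $O(h_\ell)$. It then becomes the probability that $X_{h_{\ell-1}}$ lies between $\xi^0_\star$ and $\xi^0_\star-h_\ell^{1/2}G_\ell$. Thus
\[
(1-\alpha)^2\nu_\ell=\E[\phi_\ell(G_\ell)]+O(h_\ell^{1/2}),\qquad
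\phi_\ell(g)=|g|\int_0^1\ff_\ell(\xi^0_\star-th_\ell^{1/2}g\,|\,g)\,dt.
\]
The functions $\phi_\ell$ are bounded by $C|g|$ and converge locally uniformly to the continuous function $|g|\,\ff(\xi^0_\star\,|\,g)$. Since $G_\ell\law G$ with bounded second moments, $\E[\phi_\ell(G_\ell)]\to\nu$.\qed

\section{Proof of Theorem~\ref{thm:main}}\label{app:main}

Put $p_\ell=h_\ell^{-q}/\sum_{j=0}^Lh_j^{-q}$. These weights sum to $1$, and each of them tends to $0$ as $L\uparrow\infty$. From \eqref{eq:N} and $b(1-q)=q+\frac12$ we get, uniformly in $\ell\le L$,
\begin{equation}\label{eq:sizes}
N_L\asymp h_L^{-3/(2b)},\qquad
h_\ell^{1/2}N_\ell^{-b}\sim h_L^2p_\ell,\qquad
h_L^{-2r}N_\ell^{-1}\sim(1-M^{-q})^{1/b}h_\ell^{q-1}.
\end{equation}
The $N_\ell$ decrease geometrically in $\ell$, so $\sum_\ell N_\ell^{-t}=O(N_L^{-t})$ for each $t>0$. Define
\[
A_\ell=\frac1{h_L}\sum_{k=1}^{N_\ell}w_{k,N_\ell}\Delta_\ell e_k\quad(\ell\ge1),\qquad
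B_\ell=\frac1{h_L^rN_\ell}\sum_{k=1}^{N_\ell}\Delta_\ell\eta_k\quad(\ell\ge0).
\]
These variables are centered and depend only on the samples of level $\ell$.

\step{Step 1. Reduction of the VaR error.}
Apply \eqref{eq:moment} at level $0$, and \eqref{eq:var} with \eqref{eq:slope} at the other levels. By \eqref{eq:sizes} with $b=\beta$,
\[
\Big\|\frac{\xi^\ML-\xi^{h_L}_\star}{h_L}-\sum_{\ell=1}^LA_\ell\Big\|_1
\le\frac C{h_L}\sum_{\ell=0}^L\big(\gamma_{N_\ell}^{3/4}+h_\ell^{1/4+\delta_0}\gamma_{N_\ell}^{1/2}\big)
\le Ch_L^{1/8}+C\sum_{\ell=0}^Lh_\ell^{\delta_0}p_\ell^{1/2}.
\]
This tends to $0$ by dominated convergence.

\step{Step 2. Reduction of the ES error.}
The deterministic term in \eqref{eq:es} does not depend on $h$, so it cancels at every level $\ell\ge1$. At level $0$ it is $o(N_0^{-1/2})=o(h_L^r)$. The remainders add up to $o(N_L^{-3/4})=o(h_L^{9/(8b)})$, and $9/(8b)\ge r$ because $q\le\frac14$. Hence
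\[
\Big\|\frac{\chi^\ML-\chi^{h_L}_\star}{h_L^r}-\sum_{\ell=0}^LB_\ell\Big\|_1\longrightarrow0.
\]

\step{Step 3. The fine levels.}
By \eqref{eq:w} and \eqref{eq:sizes}, $\Var(A_\ell)=(1+o(1))\gamma_1\mu^{-1}p_\ell\nu_\ell$ uniformly in $\ell$. Fix $m$. Lemma~\ref{lem:level} and the properties of the $p_\ell$ give
\[
\sum_{\ell\le m}\Var(A_\ell)\to0,\qquad
\sum_{m<\ell\le L}\Var(A_\ell)\to\frac{\gamma_1\nu}{\mu(1-\alpha)^2}=\Sigma^{\mathrm{VaR}}.
\]
The summands $h_L^{-1}w_{k,N_\ell}\Delta_\ell e_k$ are independent, centered and bounded by $C\gamma_{N_L}/h_L\le Ch_L^{1/2}$. Therefore $\sum_{m<\ell\le L}A_\ell\law\cN(0,\Sigma^{\mathrm{VaR}})$.

\step{Step 4. The coarse levels and the joint limit.}
For fixed $\ell$, the i.i.d.\ CLT and \eqref{eq:sizes} give
\[
B_\ell\law\cN(0,t_\ell),\qquad t_\ell=\frac{(1-M^{-q})^{1/b}}{(1-\alpha)^2}h_\ell^qv_\ell.
\]
Moreover, $\Var(B_\ell)\le Ch_\ell^q$ for all $\ell\le L$. The two coordinates of
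\[
T_{m,L}=\Big(\sum_{m<\ell\le L}A_\ell,\ \sum_{\ell\le m}B_\ell\Big)
\]
involve disjoint sets of levels, so they are independent. Hence $T_{m,L}\law\cN(0,\diag(\Sigma^{\mathrm{VaR}},\sum_{\ell\le m}t_\ell))$. The full sum $T_L=(\sum_\ell A_\ell,\sum_\ell B_\ell)$ satisfies $\limsup_L\|T_L-T_{m,L}\|_2^2\le Ch_m^q$. Letting $m\uparrow\infty$ gives $T_L\law\cN(0,\diag(\Sigma^{\mathrm{VaR}},\Sigma^{\mathrm{ES}}_b))$. Steps~1 and~2 transfer this limit to the estimators.\qed

\section{Proof of Theorem~\ref{thm:amlsa}}\label{app:amlsa}

Steps~2 and~4 of Appendix~\ref{app:main} do not use the equality $b=\beta$. It suffices to redo Steps~1 and~3 with $b=1$ and
\[
A_\ell=\frac1{ah_LN_\ell}\sum_{k=1}^{N_\ell}\Delta_\ell e_k.
\]
The summands are bounded by $C/(h_LN_L)\le Ch_L^{1/2}$, and $\Var(A_\ell)=(1+o(1))a^{-2}p_\ell\nu_\ell$. So Step~3 holds with the variance $\nu/(a(1-\alpha))^2=\nu/f_0(\xi^0_\star)^2$.

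For Step~1, fix $\ell\ge1$ and put $z_n=\sum_{k\le n}w_{k,n}\Delta_\ell e_k$, with $z_0=0$. Then
\[
az_{k-1}=\Delta_\ell e_k+\frac{z_{k-1}-z_k}{\gamma_k},\qquad
\|z_k\|_2\le Ch_\ell^{1/4}\gamma_{k+1}^{1/2}.
\]
Average \eqref{eq:var} over the first $n$ iterations, using \eqref{eq:slope} with $\delta_0\ge\frac18$, and apply Lemma~\ref{lem:abel} to $(z_k)$. This gives
\[
\Big\|\Delta_\ell(\overline\xi_n-\xi_\star)-\frac1{an}\sum_{k=1}^n\Delta_\ell e_k\Big\|_1
\le C\Big(\gamma_n^{3/4}+h_\ell^{3/8}\gamma_n^{1/2}+\frac{h_\ell^{1/4}}{n\gamma_n^{1/2}}\Big).
\]
Take $n=N_\ell\asymp h_L^{-9/4}h_\ell^{3/4}$ and sum over $\ell$. The first two terms contribute $O(h_L^{9\beta/8})$, and so does level $0$, by \eqref{eq:moment}. Since $h_\ell^{1/4}N_\ell^{-1/2}\le Ch_L$, the third contributes $O(h_LN_L^{-(1-\beta)/2})$. Both bounds are $o(h_L)$ for $\frac89<\beta<1$.\qed

\section{Proof of Theorem~\ref{thm:nsa}}\label{app:nsa}

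By \eqref{eq:var} and \eqref{eq:es}, the first vector equals $\sum_{k\le n}(h^{-\beta}w_{k,n}e^h_k,(hn)^{-1}\eta^h_k)$ up to $o(1)$ in $L^1$. For the second, the notation of Appendix~\ref{app:prop} gives
\[
a_hx_{k-1}=e_k+\rho_k+\frac{x_{k-1}-x_k}{\gamma_k}+O(x_{k-1}^2).
\]
By \eqref{eq:moment}, \eqref{eq:rho} and Lemma~\ref{lem:abel}, the last three terms sum to $o(\sqrt n)$ in $L^1$ when $\frac12<\beta<1$. So the second vector equals $(hn)^{-1}\sum_{k\le n}(e^h_k/a_h,\eta^h_k)$ up to $o(1)$ in $L^1$.

In both arrays the first coordinates tend to $0$ uniformly. Since $\|X_h-X_0\|_2^2=O(h)$, we have $\eta^h_1\to\eta^0_1$ in $L^2$, so the $(\eta^h_1)^2$ are uniformly integrable. Lindeberg's condition follows. Finally,
\[
\E[(e^h_1)^2]=\sigma^2,\qquad
\E[e^h_1\eta^h_1]=\sigma^2(\chi^h_\star-\xi^h_\star)\to a\varrho,\qquad
\E[(\eta^h_1)^2]\to\varsigma^2.
\]
Together with \eqref{eq:w} and $h^{-\beta}(hn)^{-1}\to\one_{\beta=1}$, these limits give the stated covariance matrices.\qed

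\end{document}
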